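# On the detection limits for filtered low rank signals in high dimensional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how weak the output of an unknown causal $M\times K$ filter, driven by a Gaussian white noise, can be while remaining detectable from $N$ samples. The additive noise is Gaussian, with independent components whose spectra are unknown, smooth and bounded below by $1$. Following Rosuel, Vallet, Loubaton and Mestre, we assume that $M\sim N^\alpha$ with $0<\alpha<1$, that $K$ is fixed and that $\sum_k(1+k)\|\mathbf H_k\|\le L$. We also require each sensor to receive a vanishing share of the signal. We prove that uniformly consistent detection is possible if and only if the total signal power is of larger order than $(M/N)^{5/11}$. The lower bound comes from sparse filters with delays built on a Golomb ruler. For $\alpha>1/12$, such filters create no outlier in the Spectral Coherence Matrix (SCM) at powers $o((M/N)^{5/12})$, well above this limit. For the peak spectral SNR, in contrast, we find a sharp threshold $C_*(LM/N)^{2/5}$, where $C_*\in(1.77,1.83)$ is given by a convex variational problem. Below it no test beats chance. Above it the largest eigenvalue of a suitably weighted SCM is consistent.

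**Index terms:** spectral analysis, minimax detection, random matrix theory, Golomb rulers.

## 1. Introduction

In a network of uncalibrated sensors, each sensor has its own unknown noise spectrum, and a weak source must be detected through the correlations it creates between sensors [1]. The problem is harder for a wideband source, since these correlations are then spread over many lags.

Rosuel, Vallet, Loubaton and Mestre [2, 3] studied this problem when the dimension $M$ and the smoothing span $B$ satisfy $M/B\to c\in(0,1)$. They showed that the largest eigenvalue of the SCM, maximized over frequencies, gives a consistent test when the peak spectral SNR $\gamma$ exceeds $\sqrt c$. Their signals thus have total power $P$ of order $1$, and observed SNR $\rho\asymp P/M$ of order $1/M$. Weighted smoothing is left outside the scope of [3]. The later works [4, 5] treat linear spectral statistics in the same regime.

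For static models, the limits of detection are well understood. The phase transition of the largest eigenvalue [6] occurs at $P=\sqrt{M/N}$, and no test is consistent below it [7, 8]. Quadratic statistics attain the same rate [9]. We know of no matching upper and lower bounds in the literature for the dynamic model of [2, 3].

The goal of this paper is to provide them, under uniform versions of the assumptions of [2]. The answer depends on how signal strength is measured.

- **Total power.** The limit is $P\asymp(M/N)^{5/11}$, that is, $\rho\asymp M^{-6/11}N^{-5/11}$ (Theorem 1). The static rate therefore cannot be reached. For $\alpha>1/12$, tests that look for an outlier of the SCM miss the limit by a power of $N$ (Theorem 2).
- **Peak SNR.** The limit is $\gamma\sim C_*(LM/N)^{2/5}$. The statistic of [2] attains it, constant included, with a span of order $N^{4/5}M^{1/5}$ and the right weights (Theorem 3).

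Several ideas are borrowed. The lower bounds use the second moment method, as in [8, 9]. Splitting an alternative into a dense part and a sparse part is due to Lepski and Spokoiny [10] in the Gaussian white noise model. Deriving a kernel from a least favourable signal is classical in optimal recovery and sup-norm testing [11, 12]. The rulers are those of Erdős and Turán [13]. All proofs are in the appendices.

*General notations.* The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\lambda_1$ is the largest eigenvalue. We write $\mathbf A^\circ=\mathbf A-\mathrm{diag}(\mathbf A)$ and $e(x)=\mathrm e^{2\mathrm i\pi x}$. A filter $(\mathbf f_k)$ has transfer function $\mathbf f(\nu)=\sum_k\mathbf f_ke(-k\nu)$, and $\|\mathbf f\|_2$ and $\langle\mathbf f,\mathbf g\rangle$ refer to $\ell^2$. Integrals in $\nu$ are over $[0,1]$. A *phase vector* has i.i.d. entries uniform on the unit circle. The constant $C$ does not depend on $N$, and "w.h.p." means with probability tending to $1$.

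## 2. Model and assumptions

We observe $\mathbf y_1,\dots,\mathbf y_N\in\mathbb C^M$, where
$$\mathbf y_n=\mathbf u_n+\mathbf v_n,\qquad \mathbf u_n=\sum_{k\ge0}\mathbf H_k\boldsymbol\epsilon_{n-k}.$$
Here $(\boldsymbol\epsilon_n)$ is a $\mathcal N_{\mathbb C^K}(\mathbf 0,\mathbf I)$ white noise. The noise $(\mathbf v_n)$ is independent of it. Its components are independent, centred, stationary, circular Gaussian series with covariances $r_m$ and spectral densities $s_m$. We set $\mathbf S_{\mathbf v}=\mathrm{diag}(s_1,\dots,s_M)$, $\mathbf S_{\mathbf u}=\mathbf H\mathbf H^*$ and $\mathbf R_{\mathbf y}(k)=\mathbb E\,\mathbf y_{n+k}\mathbf y_n^*$, and define $\mathbf R_{\mathbf u}$ likewise. Throughout, $M\sim N^\alpha$ with $\alpha\in(0,1)$, while $K$, $\Gamma>1$ and $L>0$ are fixed.

**Assumption 1.** For every $m$, $\ \sum_k(1+k^2)|r_m(k)|\le\Gamma$ and $\min_\nu s_m(\nu)\ge1$.

**Assumption 2.** $\ \sum_{k\ge0}(1+k)\|\mathbf H_k\|\le L$.

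These are the conditions of [2] with named constants. The noise floor $1$ is a choice of unit. With $\mathbf h_m(\nu)$ the rows of $\mathbf H(\nu)$, define
$$P=\sum_k\|\mathbf H_k\|_F^2,\qquad \gamma=\max_\nu\|\mathbf S_{\mathbf v}(\nu)^{-1/2}\mathbf H(\nu)\|^2,\qquad \mu=\max_{m,\nu}\|\mathbf h_m(\nu)\|^2 .$$

A signal received by one sensor only can be mistaken for noise, and [2] assumes $\mu\to0$. Since our signals vanish, we need the relative form of this condition. Fix any sequence $\delta_N\to0$ with $M\delta_N/\log N\to\infty$. Among the models satisfying Assumptions 1 and 2, let
$$\mathcal A_{\rm tot}(t)=\{P\ge t,\ \mu\le\delta_NP\},\qquad \mathcal A_{\rm peak}(t)=\{\gamma\ge t,\ \mu\le\delta_N\gamma\}.$$
The null hypothesis $\mathcal H_0$ is $\mathbf y_n=\mathbf v_n$, with any noise satisfying Assumption 1. The risk of a test $T$ and the minimax risk are
$$\mathcal R(T,\mathcal A)=\sup_{\mathcal H_0}\mathbb P(T=1)+\sup_{\mathcal A}\mathbb P(T=0),\qquad \mathcal R(\mathcal A)=\inf_T\mathcal R(T,\mathcal A).$$
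A test that ignores the data has risk $1$.

Finally, let $\boldsymbol\xi_{\mathbf y}(\nu)=N^{-1/2}\sum_{n=1}^N\mathbf y_ne(-(n-1)\nu)$ and $\mathcal V_N=\{0,\frac1N,\dots,\frac{N-1}N\}$. A *window* is a family of weights $w_b\ge0$, $|b|\le B/2$, with sum $1$, where $B<N$ is even. The weighted periodogram and SCM are
$$\hat{\mathbf S}_{\mathbf y}(\nu)=\sum_bw_b\,\boldsymbol\xi_{\mathbf y}(\nu+\tfrac bN)\boldsymbol\xi_{\mathbf y}(\nu+\tfrac bN)^*,\qquad \hat{\mathbf C}_{\mathbf y}=\mathrm{diag}(\hat{\mathbf S}_{\mathbf y})^{-1/2}\,\hat{\mathbf S}_{\mathbf y}\,\mathrm{diag}(\hat{\mathbf S}_{\mathbf y})^{-1/2}.$$
Cross-periodograms such as $\hat{\mathbf S}_{\mathbf{uv}}$ are defined in the same way. We put
$$\sigma=\sqrt M\,\|w\|_2 .$$
For unit white noise, $\sigma$ is the root mean square distance of the eigenvalues of $\hat{\mathbf S}_{\mathbf v}(\nu)$ to $1$. In [2], the weights are equal and $\sigma\to\sqrt c$.

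## 3. Detection limit for the total power

Let $P_N^*=(M/N)^{5/11}$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\alpha\in(0,1)$ and every positive sequence $t_N$:*

1. *$\mathcal R(\mathcal A_{\rm tot}(t_N))\to0$ if and only if $t_N/P_N^*\to\infty$.*
2. *If $t_N/P_N^*\to0$, then $\mathcal R(\mathcal A_{\rm tot}(t_N))\to1$.*
3. *If $t_N/P_N^*\to\infty$ and $\delta_N=o((M/N)^{1/11})$, a test computable in polynomial time has vanishing risk.*

The condition on $\delta_N$ in item 3 can be met when $\alpha>1/12$. Without it, our test involves an exhaustive search. Let us make two observations.

First, the exponent has a simple informal explanation. A Golomb ruler is a set of integers whose nonzero differences are all distinct. With $q$ marks, it can have length of order $q^2$. Place $q$ taps of equal norm on such a ruler, so that Assumption 2 reads $Pq^5\lesssim1$. Whatever the directions of the taps, $\int\|\mathbf H\|^4\le2P^2$, so the power cannot concentrate in a narrow band. The information $NP^2$ in the data must then be compared with the number $Mq$ of unknown coefficients. The relations $Pq^5\asymp1$ and $NP^2\asymp Mq$ give $P\asymp P_N^*$.

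Second, the loss relative to the static rate $\sqrt{M/N}$ requires both long filters and unknown noise. If the total noise power is known, the statistic $N^{-1}\sum_n\|\mathbf y_n\|^2$ has standard deviation $O(\sqrt{M/N})$ and detects any $P\gg\sqrt{M/N}$. Our lower bound uses only white noise whose level is uncertain by $P/M$.

We now examine the SCM of these filters.

**Theorem 2.** *Let $\alpha>1/12$ and $P_N^*\le t_N=o((M/N)^{5/12})$. There is a sequence of models in $\mathcal A_{\rm tot}(t_N)$, with unit white noise, such that for every sequence of windows with $\max_bw_b=O(1/M)$,*
$$\max_{\nu\in\mathcal V_N}\|\hat{\mathbf C}_{\mathbf y}(\nu)-\hat{\mathbf C}_{\mathbf v}(\nu)\|=o_P(\sigma).$$

This covers the window of [2] and all larger spans. By Weyl's inequality, a test that asks an eigenvalue to exceed the noise edge by $\varepsilon\sigma$, with $\varepsilon>0$ fixed, has vanishing power against these models. Yet they are detectable as soon as $t_N\gg P_N^*$. The theorem makes no claim about tests that use finer fluctuations of the eigenvalues.

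## 4. Optimal spectral detection for the peak SNR

For the peak SNR, the approach of [2] turns out to be optimal once the window is well chosen. Let $\mathcal F$ be the set of functions $h(x)=\int e(-tx)\,\mathrm d\zeta(t)$, where $\zeta$ is a finite complex measure on $[0,\infty)$ with $\int\mathrm d\zeta=1$ and $\int t\,\mathrm d|\zeta|\le1$. These are the shapes that Assumption 2 allows near a spectral peak. Define
$$J=\inf_{h\in\mathcal F}\int_{\mathbb R}|h|^4,\qquad J_R=\inf_{h\in\mathcal F}\int_{-R}^R|h|^4 .$$

**Lemma 1.** *We have $\frac29\le J\le\frac3{4\pi}$, and $J_R\to J$ as $R\to\infty$. For each $R>0$, there is a continuous function $W_R\ge0$ on $[-R,R]$ such that*
$$\int_{-R}^R W_R|h|^2\ \ge\ \int_{-R}^R W_R^2=J_R>0\qquad\text{for all }h\in\mathcal F.\tag{1}$$

Thus $C_*=J^{-2/5}$ lies in $(1.77,1.83)$. Set
$$\gamma_N^*=C_*\Big(\frac{LM}N\Big)^{2/5},\qquad \Delta=\frac{\sqrt{\gamma_N^*}}L,\qquad\text{so that}\quad JN\Delta\,(\gamma_N^*)^2=M.\tag{2}$$
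We use the window
$$B=2\lfloor RN\Delta\rfloor,\qquad w_b\propto W_R\Big(\frac b{N\Delta}\Big),\tag{3}$$
and the test $T_{R,\varepsilon}$ that rejects when $\max_{\nu\in\mathcal V_N}\lambda_1(\hat{\mathbf C}_{\mathbf y}(\nu))>1+(2+\varepsilon)\sigma$.

**Theorem 3.** *Under Assumptions 1 and 2, for every $\alpha\in(0,1)$ and fixed $\tau>0$:*

1. *If $\tau<1$, then $\mathcal R(\mathcal A_{\rm peak}(\tau\gamma_N^*))\to1$.*
2. *If $\tau>1$, choose $R$ such that $\theta=\tau\sqrt{J_R/J}>1$. Then $\mathcal R(T_{R,\varepsilon},\mathcal A_{\rm peak}(\tau\gamma_N^*))\to0$ for all $\varepsilon\in(0,\theta+\theta^{-1}-2)$.*

The window depends on $L$, but not on $K$, $\Gamma$ or the noise spectra. Item 1 is proved with known unit white noise. For the peak SNR, not knowing the noise therefore costs nothing, even in the constant.

## Appendix A. Tools

Probabilistic bounds are proved along arbitrary sequences of models in the stated classes, which gives uniformity.

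**Quadratic forms.** If $\mathbf z\sim\mathcal N_{\mathbb C}(\mathbf 0,\boldsymbol\Sigma)$, then $\mathrm{Var}(\mathbf z^*\mathbf Q\mathbf z)\le\|\boldsymbol\Sigma\|^2\|\mathbf Q\|_F^2$. By the Hanson–Wright inequality [14], with probability at least $1-4\mathrm e^{-t}$,
$$|\mathbf z^*\mathbf Q\mathbf z-\mathbb E\,\mathbf z^*\mathbf Q\mathbf z|\le C\|\boldsymbol\Sigma\|\big(\sqrt t\,\|\mathbf Q\|_F+t\|\mathbf Q\|\big).\tag{4}$$
Let $\mathbf E$ be a random $M\times M$ Hermitian matrix. Suppose that for each unit $\mathbf a$, $\mathbf a^*\mathbf E\mathbf a$ is such a centred form, with $\boldsymbol\Sigma=\mathbf I$, $\|\mathbf Q\|_F\le x$ and $\|\mathbf Q\|\le y$. A union bound over a $\frac14$-net of $9^{2M}$ points gives
$$\mathbb P\big(\|\mathbf E\|>C(\sqrt M\,x+My)\big)\le4\mathrm e^{-M}.\tag{5}$$

**Stationarity.** Let $\mathcal T(\mathbf F)$ be the matrix with blocks $\int\mathbf F(\nu)e((n-n')\nu)\,\mathrm d\nu$, $1\le n,n'\le N$. Then $\|\mathcal T(\mathbf F)\|\le\sup\|\mathbf F\|$ and $\|\mathcal T(\mathbf F)\|_F^2\le N\int\|\mathbf F\|_F^2$. The stacked data have covariance $\mathcal T(\mathbf S_{\mathbf u}+\mathbf S_{\mathbf v})$, which lies between $\mathbf I$ and $(\Gamma+L^2)\mathbf I$. Assumption 2 gives
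$$\sum_k(1+|k|)\|\mathbf R_{\mathbf u}(k)\|_F\le\sqrt K L^2.\tag{6}$$
For a scalar series with covariance $r$ and density $s$, and for $\nu_1,\nu_2\in\mathcal V_N$, summing lag by lag gives
$$\big|\mathbb E\,\xi(\nu_1)\overline{\xi(\nu_2)}-s(\nu_1)1_{\nu_1=\nu_2}\big|\le N^{-1}\textstyle\sum_k|k\,r(k)|.\tag{7}$$

**Second moment.** Let $\mathbf A$ be a random Hermitian matrix with $\|\mathbf A\|\le\frac12$, and $\mathbf A'$ an independent copy. Let $\Lambda$ be the density of the mixture of the laws $\mathcal N_{\mathbb C}(\mathbf 0,\mathbf I+\mathbf A)$ with respect to $\mathcal N_{\mathbb C}(\mathbf 0,\mathbf I)$. A Gaussian integral gives
$$\mathbb E_0\Lambda^2=\mathbb E\det(\mathbf I-\mathbf A\mathbf A')^{-1}.\tag{8}$$
By Cauchy–Schwarz, the sum of the two errors of any test is at least $1-(\mathbb E_0\Lambda^2-1)^{1/2}$, and also at least $1/(4\mathbb E_0\Lambda^2)$.

**Phase vectors.** Let $\boldsymbol\omega$ be a phase vector. If $\|\mathbf G\|<1$, and if $\mathbf Q$ is Hermitian with zero diagonal and $\|\mathbf Q\|\le\frac13$, then
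$$\mathbb E\,\mathrm e^{\|\mathbf G\boldsymbol\omega\|^2}\le\det(\mathbf I-\mathbf G\mathbf G^*)^{-1},\qquad \mathbb E\,\mathrm e^{\boldsymbol\omega^*\mathbf Q\boldsymbol\omega}\le\mathrm e^{8\|\mathbf Q\|_F^2}.\tag{9}$$
Indeed, $\mathbb E\,\mathrm e^{2\mathrm{Re}\,\mathbf a^*\boldsymbol\omega}\le\mathrm e^{\|\mathbf a\|^2}$. The first bound follows by writing $\mathrm e^{\|\mathbf G\boldsymbol\omega\|^2}=\mathbb E_{\mathbf z}\mathrm e^{2\mathrm{Re}\,\mathbf z^*\mathbf G\boldsymbol\omega}$ with $\mathbf z$ standard Gaussian.

For the second we decouple as in [14]. For a uniform random index set $I$, we have $\boldsymbol\omega^*\mathbf Q\boldsymbol\omega=4\mathbb E_I\mathrm{Re}\,\boldsymbol\omega_I^*\mathbf Q_{I,I^c}\boldsymbol\omega_{I^c}$. Apply Jensen's inequality, integrate out $\boldsymbol\omega_I$, and use the first bound with $\mathbf G=2\mathbf Q_{I,I^c}$. Conclude with $(1-x)^{-1}\le\mathrm e^{2x}$ on $[0,\frac12]$.

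## Appendix B. Proof of Theorem 1

### B.1. Lower bound

**The delays.** For an odd prime $q$, the integers $\tilde d_j=2qj+(j^2\bmod q)$, $0\le j<q$, form a Golomb ruler [13]. Its gaps exceed $q$. For an integer $1\le\kappa\le q$, put $d_j=\lfloor\tilde d_j/\kappa\rfloor$. The $d_j$ are distinct and $1+d_j\le2q^2/\kappa$. Since $d_i-d_j=k$ implies $|\tilde d_i-\tilde d_j-\kappa k|<\kappa$, each $k\ne0$ is a difference of at most $2\kappa$ pairs.

**The filter.** Let $\boldsymbol\Omega=[\boldsymbol\omega_0,\dots,\boldsymbol\omega_{q-1}]$ have independent phase vectors of $\mathbb C^M$ as columns. We use a single input, the other columns of the filter being zero. The only nonzero taps are
$$\mathbf H_{d_j}=\sqrt{\frac P{qM}}\;\boldsymbol\omega_j .\tag{10}$$
This filter has power $P$, and it satisfies Assumption 2 if $4Pq^5\le\kappa^2L^2$. When $2q^2<N$, Hoeffding's inequality on a grid of $N^2$ frequencies gives $\mu\le CP\log N/M\le\delta_NP$ w.h.p.

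Fix $\tau,a>0$ and $\kappa$ such that
$$4\tau a^5<\kappa^2L^2,\qquad \vartheta_\infty:=\tau^2/a\le1/8.\tag{11}$$
Take $P=\tau P_N^*$ and a prime $q\sim a(N/M)^{1/11}$. Then $Pq^5\to\tau a^5$ and $\vartheta:=NP^2/(Mq)\to\vartheta_\infty$.

Let $p=P/M$. The noise is white, with variance $1$ under the alternative and $1+p$ under the null. Both satisfy Assumption 1 for large $N$. After scaling the data, (8) applies with
$$\mathbf A=\frac{\mathbf T-p\mathbf I}{1+p},\qquad \mathbf T=\mathcal T(\mathbf H\mathbf H^*),\qquad \mathrm{tr}\,\mathbf T=NP,\qquad \|\mathbf T\|\le qP\to0 .$$

**Reduction to a quadratic form.** Put
$$X=\mathrm{tr}\,(\mathbf T-p\mathbf I)(\mathbf T'-p\mathbf I)=\mathrm{tr}\,\mathbf T\mathbf T'-\vartheta q .$$
The logarithmic series gives $-\log\det(\mathbf I-\mathbf A\mathbf A')\le\mathrm{tr}\,\mathbf A\mathbf A'+\|\mathbf A\mathbf A'\|_F^2$. Since $\mathbf T$ and $\mathbf T'$ are positive semidefinite,
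$$\|\mathbf T\mathbf T'\|_F^2\le(qP)^2(X+\vartheta q),\qquad p^2\|\mathbf T\|_F^2\le\frac{\vartheta q^2P^2}M,\qquad p^4MN=\frac{\vartheta qP^2}{M^2}.$$
As $q^3P^2\to0$, we obtain, uniformly in $\boldsymbol\Omega$ and $\boldsymbol\Omega'$,
$$-\log\det(\mathbf I-\mathbf A\mathbf A')\le\beta X+o(1),\qquad \beta=(1+p)^{-2}+2(qP)^2\to1.\tag{12}$$

Let $\mathbf G(k)=\sum_{d_l-d_{l'}=k}\boldsymbol\omega_l\boldsymbol\omega_{l'}^*$, and let $\mathbf Q$ be the $Mq\times Mq$ matrix with blocks
$$\mathbf Q_{ij}=\frac\vartheta{qM}\Big(1-\frac{|d_i-d_j|}N\Big)\mathbf G(d_i-d_j).$$
It depends on $\boldsymbol\Omega$ only. If $\boldsymbol\omega'$ stacks the columns of $\boldsymbol\Omega'$, then
$$\mathrm{tr}\,\mathbf T\mathbf T'=\sum_k(N-|k|)\,\mathrm{tr}\,\mathbf R_{\mathbf u}(k)\mathbf R'_{\mathbf u}(k)^*=\boldsymbol\omega'^*\mathbf Q\boldsymbol\omega'.$$
Every diagonal entry of $\mathbf Q$ equals $\vartheta/M$, so the diagonal contributes exactly $\vartheta q$. Hence $X=\boldsymbol\omega'^*\mathbf Q^\circ\boldsymbol\omega'$.

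**The norms of $\mathbf Q^\circ$.** Orthogonality of the phases gives $\mathbb E\|\mathbf G(0)^\circ\|_F^2\le qM^2$, and $\mathbb E\|\mathbf G(k)\|_F^2\le2\kappa M^2$ for $k\neq0$. There are $q$ blocks of the first kind and fewer than $q^2$ of the second. Therefore
$$\mathbb E\|\mathbf Q^\circ\|_F^2\le3\kappa\vartheta^2.\tag{13}$$

For a unit vector $\mathbf x=(\mathbf x_i)\in\mathbb C^{Mq}$,
$$\sum_{i,j}\mathbf x_i^*\mathbf G(d_i-d_j)\mathbf x_j=\sum_{k\in\mathbb Z}\Big|\sum_{d_l-d_i=k}\mathbf x_i^*\boldsymbol\omega_l\Big|^2\le qM+2\kappa\|\boldsymbol\Omega\|^2 .$$
Here we applied Cauchy–Schwarz separately to $k=0$ and to each $k\ne0$. The matrix $(1-|d_i-d_j|/N)_{i,j}$ is positive semidefinite with unit diagonal. Blockwise multiplication by it thus preserves positivity and does not increase the norm. Moreover,
$$\mathbb E\|\boldsymbol\Omega\|^4\le\mathbb E\|\boldsymbol\Omega^*\boldsymbol\Omega\|_F^2\le qM^2+q^2M=o(q^2M^2).$$
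So w.h.p. $\mathbf 0\preceq\mathbf Q\preceq2\vartheta\mathbf I$, and then $\|\mathbf Q^\circ\|\le2\vartheta$.

**Conclusion.** Condition $\boldsymbol\Omega$ on the event
$$\mathcal E=\{\mu\le\delta_NP,\ \|\mathbf Q^\circ\|\le2\vartheta,\ \|\mathbf Q^\circ\|_F^2\le3\kappa\vartheta\}.$$
By (13) and Markov's inequality, $\mathbb P(\mathcal E)\ge1-\vartheta-o(1)$. The conditioned prior is supported on $\mathcal A_{\rm tot}(\tau P_N^*)$. In (8), use (12), drop the indicator of $\mathcal E$ for $\boldsymbol\Omega'$, and apply (9) to $\beta\mathbf Q^\circ$. This gives
$$\limsup_N\mathbb E_0\Lambda^2\le(1-\vartheta_\infty)^{-2}\exp(24\kappa\vartheta_\infty).\tag{14}$$

For any $\tau$, (11) holds with $a=8\tau^2$ and $\kappa$ large, so $\liminf\mathcal R(\mathcal A_{\rm tot}(\tau P_N^*))>0$. For small $\tau$, it holds with $a=\kappa=1$, and the right side of (14) tends to $1$ as $\tau\to0$. Since the risk is nonincreasing in $t$, this proves item 2 and the necessity in item 1.

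### B.2. Upper bound

Assume $t_N/P_N^*\to\infty$. Now let $q=\lceil(N/M)^{1/11}\rceil$ and $\ell=q^2$, so that $P_N^*\asymp q^{-5}\asymp\sqrt{Mq/N}$. We combine two statistics.

**A quadratic statistic.** Let $\hat{\mathbf R}_1(k)$ and $\hat{\mathbf R}_2(k)$ be the unbiased sample autocovariances of the first and last $\lfloor N/3\rfloor$ observations. For $1\le j\le2\ell$, put
$$U_j=\mathrm{Re}\sum_{|k|<j}\mathrm{tr}\,\hat{\mathbf R}_1(k)^\circ\big(\hat{\mathbf R}_2(k)^\circ\big)^*,\qquad E_j=\sum_{|k|<j}\|\mathbf R_{\mathbf u}(k)^\circ\|_F^2 .$$
We claim that
$$U_j=E_j+O_P\big(M\sqrt j/N+\sqrt{E_j/N}\big).\tag{15}$$

By Assumption 1 and (6), the cross-covariance of the two blocks of data has squared Frobenius norm at most $N\sum_{k\ge N/3}\|\mathbf R_{\mathbf y}(k)\|_F^2=O(1/N)$. For covariances $\boldsymbol\Sigma_0,\boldsymbol\Sigma_1\succeq\mathbf I$, the Kullback divergence of the Gaussian laws is at most $\|\boldsymbol\Sigma_1-\boldsymbol\Sigma_0\|_F^2$. By Pinsker's inequality, we may therefore treat the two blocks as independent.

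Each vector $(\hat{\mathbf R}_i(k)^\circ)_{|k|<j}$ has mean $(\mathbf R_{\mathbf u}(k)^\circ)_{|k|<j}$ and dimension at most $2jM^2$. Its inner product with a unit vector is a quadratic form in the data, with Frobenius norm $O(N^{-1/2})$. Its covariance is thus at most $(C/N)\mathbf I$. Expanding the inner product of the two vectors gives (15).

**A scan over sparse beamformers.** For each $q$-element set $\mathcal D\subset\{0,\dots,q^3-1\}$, choose a $\frac12$-net of the unit sphere of $\mathbb C^M$-valued filters supported on $\mathcal D$. The union $\mathcal G$ of these nets has at most $q^{3q}5^{2Mq}\le\mathrm e^{4Mq}$ elements for large $N$.

For a nonzero finite filter $\mathbf g$, let $\boldsymbol\Pi_{\mathbf g}(\nu)=\mathbf g(\nu)\mathbf g(\nu)^*/\|\mathbf g(\nu)\|^2$, which is defined almost everywhere. Set
$$V=\max_{\mathbf g\in\mathcal G}\int\boldsymbol\xi_{\mathbf y}^*\,\boldsymbol\Pi_{\mathbf g}^\circ\,\boldsymbol\xi_{\mathbf y}\,\mathrm d\nu .$$
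Each integral is a quadratic form with matrix $N^{-1}\mathcal T(\boldsymbol\Pi_{\mathbf g}^\circ)$. This matrix has Frobenius norm at most $N^{-1/2}$ and spectral norm at most $N^{-1}$. The noise does not contribute to the mean, which by (6) is $\int\mathrm{tr}\,\boldsymbol\Pi_{\mathbf g}^\circ\mathbf S_{\mathbf u}+O(1/N)$. By (4) with $t=5Mq$, w.h.p.
$$V=\max_{\mathbf g\in\mathcal G}\int\mathrm{tr}\,\boldsymbol\Pi_{\mathbf g}^\circ\mathbf S_{\mathbf u}+O(P_N^*).\tag{16}$$

**The test.** We reject when $\max(U_{2\ell},V^2)>t_NP_N^*$. Under $\mathcal H_0$, both statistics are $O_P((P_N^*)^2)$, so the false alarm probability vanishes.

Under the alternative, let $\mathbf f$ be a column of the filter with $\|\mathbf f\|_2^2\ge P/K$. Split its taps into three parts:

- $\mathbf f^{(1)}$ keeps the lags $k<\ell$.
- $\mathbf f^{(2)}$ keeps the lags $k\ge\ell$ with $\|\mathbf f_k\|>L/q^3$.
- $\mathbf f^{(3)}$ keeps the rest.

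Assumption 2 gives $\sum_{k\ge\ell}\|\mathbf f_k\|\le L/q^2$, and it forces the taps of $\mathbf f^{(2)}$ to lie at lags below $q^3$. Hence $\mathbf f^{(2)}$ has at most $q$ taps, and $\|\mathbf f^{(3)}\|_2^2\le L^2/q^5=o(P)$. For large $N$, one of the first two parts therefore has energy at least $P/(3K)$. In both cases we use the Cauchy–Schwarz inequality in the form
$$\int\mathbf f^*\boldsymbol\Pi_{\mathbf g}\mathbf f\,\mathrm d\nu\ge|\langle\mathbf f,\mathbf g\rangle|^2/\|\mathbf g\|_2^2 .\tag{17}$$

*Case 1: $\|\mathbf f^{(1)}\|_2^2\ge P/(3K)$.* Let $\mathbf g=\mathbf f^{(1)}$, and let $\mathbf H^{[s]}$ keep the taps with lags in $[s,s+2\ell)$. The Fejér mean of $\mathbf S_{\mathbf u}$ is
$$\mathbf F(\nu)=\sum_{|k|<2\ell}\Big(1-\frac{|k|}{2\ell}\Big)\mathbf R_{\mathbf u}(k)e(-k\nu)=\frac1{2\ell}\sum_{s\in\mathbb Z}\mathbf H^{[s]}(\nu)\mathbf H^{[s]}(\nu)^*.$$
Its diagonal entries lie in $[0,\mu]$. For $-\ell\le s\le0$, we have $\langle\mathbf f^{[s]},\mathbf g\rangle=\|\mathbf g\|_2^2$. By Parseval's identity and (17),
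$$\sqrt{E_{2\ell}}\ge\int\mathrm{tr}\,\boldsymbol\Pi_{\mathbf g}\mathbf F^\circ\ge\tfrac12\|\mathbf g\|_2^2-\mu\ge\Big(\frac1{6K}-\delta_N\Big)P .$$
Since $P^2\gg t_NP_N^*$, (15) shows that the test rejects w.h.p.

*Case 2: $\|\mathbf f^{(2)}\|_2^2\ge P/(3K)$.* Choose $\mathcal D$ containing the support of $\mathbf f^{(2)}$, and let $\mathbf f_{\mathcal D}$ be the restriction of $\mathbf f$ to $\mathcal D$. The net contains some $\mathbf g$ with $|\langle\mathbf f,\mathbf g\rangle|\ge\frac78\|\mathbf f_{\mathcal D}\|_2$. By (17),
$$\int\mathrm{tr}\,\boldsymbol\Pi_{\mathbf g}^\circ\mathbf S_{\mathbf u}\ge\Big(\frac1{4K}-\delta_N\Big)P .$$
By (16), the test rejects w.h.p. This completes item 1.

For item 3, replace $V^2$ by $qU_1$, which is also $O_P((P_N^*)^2)$ under $\mathcal H_0$. In Case 2, $\mathbf R_{\mathbf u}(0)$ dominates a positive semidefinite matrix of rank at most $q$ and trace at least $P/(3K)$. Also, $\|\mathrm{diag}\,\mathbf R_{\mathbf u}(0)\|_F^2\le\mu P$. Thus $qE_1\ge(\frac1{9K^2}-q\delta_N)P^2$. Since $q\delta_N\to0$, (15) concludes the proof. ∎

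## Appendix C. Proof of Theorem 2

Use (10) with $P=t_N$, $\kappa=1$ and a prime $q\sim(L^2/(5P))^{1/5}$. Assumption 2 holds for large $N$. Moreover, $q=O((N/M)^{1/11})=o(M)$ because $\alpha>1/12$. A matrix with independent, centred, bounded entries satisfies $\|\boldsymbol\Omega\|\le C(\sqrt M+\sqrt q)$ w.h.p. [14]. We may therefore fix $\boldsymbol\Omega$ with $\|\boldsymbol\Omega\|^2\le CM$ and $\mu\le\delta_NP$.

Write $\mathbf u_n=\sqrt{P/(qM)}\,\boldsymbol\Omega\mathbf x_n$ with $\mathbf x_n=(\epsilon_{n-d_j})_j$. The matrix $\mathbb E\hat{\mathbf S}_{\mathbf x}(\nu)$ has unit diagonal. Its $(i,j)$ entry has modulus at most $|\hat w(d_i-d_j)|$, where $\hat w(k)=\sum_bw_be(-kb/N)$. The differences $d_i-d_j$, $i\neq j$, are distinct modulo $N$. Parseval's identity therefore gives
$$\|\mathbb E\hat{\mathbf S}_{\mathbf x}(\nu)\|\le1+\Big(\sum_{k\bmod N}|\hat w(k)|^2\Big)^{1/2}\le2\sqrt N\|w\|_2 .$$

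Every component of $\mathbf x$ and $\mathbf v$ is a unit white noise. By (4), w.h.p. all entries of $\hat{\mathbf S}_{\mathbf x}$, $\hat{\mathbf S}_{\mathbf{xv}}$ and $\hat{\mathbf S}_{\mathbf v}$ are within $C\|w\|_2\log N$ of their means, for all $\nu\in\mathcal V_N$. Since $q\log N=o(\sqrt N)$, on this event
$$\|\hat{\mathbf S}_{\mathbf u}\|\le C\frac Pq\sqrt N\|w\|_2\le CP^{6/5}\sqrt{\frac NM}\;\sigma=o(\sigma),$$
$$\|\hat{\mathbf S}_{\mathbf{uv}}\|\le C\sqrt{P/q}\,\|\hat{\mathbf S}_{\mathbf{xv}}\|_F\le C\sqrt P\,(\log N)\,\sigma=o(\sigma).$$
Thus $\|\hat{\mathbf S}_{\mathbf y}-\hat{\mathbf S}_{\mathbf v}\|=o(\sigma)$ uniformly in $\nu$.

The condition on the window gives $\sigma=O(1)$, and hence $\mathrm{diag}\,\hat{\mathbf S}_{\mathbf v}=\mathbf I+o(1)$. By (5), it also gives $\max_\nu\|\hat{\mathbf S}_{\mathbf v}\|=O(1)$ w.h.p. The bound $o(\sigma)$ therefore passes to the coherence matrices. ∎

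## Appendix D. Proof of Lemma 1

**The window.** The set $\mathcal F$ is convex, and its elements satisfy $h(0)=1$ and $|h'|\le2\pi$. Its closure in $C[-R,R]$ is therefore compact and convex. It contains a minimizer $h_R$ of $\int_{-R}^R|h|^4$, and $J_R>0$. The first order condition and Cauchy–Schwarz give, for $h\in\mathcal F$,
$$J_R\le\mathrm{Re}\int_{-R}^R|h_R|^2\,\overline{h_R}\,h\le J_R^{1/2}\Big(\int_{-R}^R|h_R|^2|h|^2\Big)^{1/2}.$$
This is (1) with $W_R=|h_R|^2$.

**The bounds on $J$.** The Gamma law with shape $3/4$ and mean $1$ gives $|h|^4=(1+(8\pi x/3)^2)^{-3/2}$. Its integral is $3/(4\pi)$.

For the lower bound, take $h\in\mathcal F\cap L^4$. Replacing $\zeta$ by its real part does not increase $\int|h|^4$, so assume that $\zeta=\zeta_+-\zeta_-$ is real. The measure $\zeta*\zeta$ has a density $z$ with $\int z^2=\int|h|^4$. Put $\phi(t)=\min(t,6)$ and $m_\pm=\int\phi\,\mathrm d\zeta_\pm$, so that $m_++m_-\le1$. Since
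$$0\le\phi(s)+\phi(t)-\phi(s+t)\le\phi(s)\phi(t)/6,$$
we get $\int\phi z\le2(m_+-m_-)+m_+m_-/3\le2$. Hence $\int_0^6(1-t/6)z\ge2/3$, and Cauchy–Schwarz gives $\int z^2\ge2/9$.

**The limit.** Clearly $J_R\le J$. Choose $h\in\mathcal F$, with measure $\zeta$, such that $\int_{-R}^R|h|^4\le J_R+1/R$. Let $\varphi$ be a smooth probability density supported in $[0,1]$, and let $\psi(t)=t\varphi(t)$. With $\eta=R^{-1/2}$, write $\varphi_\eta=\eta^{-1}\varphi(\cdot/\eta)$, and likewise $\psi_\eta$. Set $f=\zeta*\varphi_\eta$.

Since $|h(x)|\le1+2\pi|x|$ and $\hat\varphi,\hat\psi$ decrease rapidly, the region $|x|>R$ contributes $o(1)$ to both of the following integrals as $R\to\infty$. Thus
$$\int|\hat f|^4\le J_R+o(1),\qquad \|\zeta*\psi_\eta\|_{L^2}^2=\int|h(x)|^2|\hat\psi(\eta x)|^2\,\mathrm dx=O(\eta^{-1/2}).$$
So the $L^1$ norm of $\zeta*\psi_\eta$ is $O(\eta^{-1/4})$ on $[0,2]$. On $[2,\infty)$ it is at most $|\zeta|([1,\infty))\le1$. The identity $tf=(t\zeta)*\varphi_\eta+\eta\,\zeta*\psi_\eta$ now gives $m:=\int t|f|\le1+o(1)$. Since $\hat f(\cdot/m)\in\mathcal F$, we conclude that $J\le m\int|\hat f|^4\le J_R+o(1)$. ∎

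## Appendix E. Proof of Theorem 3

### E.1. Lower bound

Let $\tau<1$ and $\gamma_0=\tau\gamma_N^*$. Convolve a nearly optimal measure $\zeta$ with $\varphi_\eta$, for small $\eta$. This gives a smooth function $f$, supported in $[0,\infty)$, with $f,f'\in L^1$ and
$$\int f=1,\qquad \int t|f|<\tau^{-1/2},\qquad \theta_0:=\frac{\tau^2}J\int|\hat f|^4<1 .$$
Put $c_k=\int_{k\Delta}^{(k+1)\Delta}f$. Then $c(0)=1$ and $c(\Delta x)\to\hat f(x)$. Summation by parts gives $|c(\Delta x)|\le C\min(1,1/|x|)$ for $|x|\le1/(2\Delta)$. By dominated convergence, $\int|c|^j\,\mathrm d\nu\sim\Delta\int|\hat f|^j$ for $j=2,4$.

Take unit white noise under both hypotheses, and the single-input filter
$$\mathbf H_k=\sqrt{\gamma_0/M}\;c_k\,e(k\nu_0)\,\boldsymbol\omega,$$
where $\boldsymbol\omega$ is a phase vector and $\nu_0$ is independent and uniform on $[0,1]$. Then $\gamma\ge\gamma_0$ and $\mu=\gamma/M$. Also,
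$$\sum_k(1+k)\|\mathbf H_k\|\le o(1)+L\sqrt\tau\int t|f|<L$$
for large $N$. The prior is thus supported on $\mathcal A_{\rm peak}(\gamma_0)$.

In (8), $\mathbf A=\mathbf T\otimes\boldsymbol\omega\boldsymbol\omega^*/M$ with $\mathbf T=\mathcal T(\gamma_0|c(\cdot-\nu_0)|^2)$. Let $Y=\mathrm{tr}(\mathbf T\mathbf T')/M$. The eigenvalues of $\mathbf A\mathbf A'$ are nonnegative and $O(\gamma_0^2)$, and their sum is $Y|\boldsymbol\omega^*\boldsymbol\omega'|^2/M$. By (2),
$$0\le Y\le\frac{N\gamma_0^2}M\int|c|^4\to\theta_0,\qquad \mathbb EY=\frac{N\gamma_0^2}M\Big(\int|c|^2\Big)^2=O(\Delta).$$
By (9), for some deterministic $\beta\to1$,
$$\mathbb E_0\Lambda^2\le\mathbb E\exp\big(\beta Y|\boldsymbol\omega^*\boldsymbol\omega'|^2/M\big)\le\mathbb E\,(1-\beta Y)^{-1}\to1 .$$
This proves item 1.

### E.2. Upper bound

For the window (3), we have $M/B\to0$, $B/N\to0$ and $\bar w:=\max_bw_b\asymp1/B$. Riemann sums and (2) give
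$$\sigma\sim\gamma_N^*\sqrt{JJ_R}\Big/\!\int W_R .\tag{18}$$
The SCM is invariant under positive diagonal scaling. When studying a frequency $\nu\in\mathcal V_N$, we therefore multiply the data by $\mathbf S_{\mathbf v}(\nu)^{-1/2}$. This increases neither $\|\mathbf H_k\|$ nor $\mu$.

**The noise part.** By (7), the vector $(\xi_{v_m}(\nu+b/N))_b$ has a covariance $\boldsymbol\Phi_m$ with $\|\boldsymbol\Phi_m-\mathbf I\|=O(B/N)$. As in [3, 4], write it as $\boldsymbol\Phi_m^{1/2}\mathbf z_m$ with $\mathbf z_m$ standard Gaussian. Let $\mathbf Z$ have rows $\mathbf z_m^T$, and put
$$\mathbf D=\mathrm{diag}(w_b),\qquad \boldsymbol\Phi=\textstyle\bigoplus_m\boldsymbol\Phi_m,\qquad \mathbf X=\mathbf Z\mathbf D\mathbf Z^*-\mathbf I .$$
For a unit vector $\mathbf a$, the variable $\mathbf a^*(\hat{\mathbf S}_{\mathbf v}^\circ-\mathbf X^\circ)\mathbf a$ is a quadratic form in $(\mathbf z_m)$ with matrix
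$$\boldsymbol\Phi^{1/2}\big((\mathbf a\mathbf a^*)^\circ\otimes\mathbf D\big)\boldsymbol\Phi^{1/2}-(\mathbf a\mathbf a^*)^\circ\otimes\mathbf D .$$
The diagonal blocks vanish, so the form is centred. The Frobenius and spectral norms of this matrix are $O(\|w\|_2B/N)$ and $O(\bar wB/N)$, and $M\bar w=O(\sigma^2)$. Apply (5) to $\hat{\mathbf S}_{\mathbf v}^\circ-\mathbf X^\circ$ and to $\mathbf X$, and apply (4) to the diagonal entries. We obtain, w.h.p. and for all $\nu\in\mathcal V_N$,
$$\|\hat{\mathbf S}_{\mathbf v}^\circ-\mathbf X\|=o(\sigma),\qquad \|\mathbf X\|=O(\sigma),\qquad \|\mathrm{diag}\,\hat{\mathbf S}_{\mathbf v}-\mathbf I\|=o(1).\tag{19}$$

**The noise edge.** Wick's formula expresses $\mathbb E\,\mathrm{tr}\,\mathbf X^j$ as a sum over the permutations of $\{1,\dots,j\}$ without fixed points. Each term is a power of $M$ times the product, over the cycles, of $\sum_bw_b^{i}$, where $i\ge2$ is the length of the cycle.

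Let $n=\lceil\|w\|_2^2/\bar w^2\rceil\asymp B$. Then $\sum_bw_b^i\le n\bar w^i$ for all $i\ge2$. Hence every expected trace moment of $\mathbf X/\bar w$ is at most that of $\mathbf G\mathbf G^*-n\mathbf I$, where $\mathbf G$ is $M\times n$ with i.i.d. $\mathcal N_{\mathbb C}(0,1)$ entries. Haagerup and Thorbjørnsen [15, Sec. 7] prove that
$$\mathbb E\,\mathrm{tr}\,\mathrm e^{s\mathbf G\mathbf G^*}\le M\exp\big((\sqrt M+\sqrt n)^2s+(M+n)s^2\big),\qquad 0\le s\le\tfrac12 .$$
Sum the exponential series and apply Markov's inequality with $s=\frac\eta2\sqrt{M/n}$. For each fixed $\eta>0$,
$$\mathbb P\big(\lambda_1(\mathbf X)>(2+\eta)\bar w\sqrt{Mn}\big)\le\mathrm e^{-\eta^2M/4+o(M)}.\tag{20}$$
Since $\bar w\sqrt{Mn}\sim\sigma$, (19), (20) and a union bound over $\mathcal V_N$ show that the false alarm probability of $T_{R,\varepsilon}$ vanishes.

**The signal part.** The function $\mathbf S_{\mathbf v}^{-1/2}\mathbf H$ is uniformly Lipschitz. So at some $\nu\in\mathcal V_N$, its squared norm is $\gamma'=\gamma(1-o(1))\ge\gamma_N^*$. We work at this frequency, with the scaled data. Choose unit vectors $\mathbf a,\mathbf b$ with $\mathbf a^*\mathbf H(\nu)\mathbf b=\sqrt{\gamma'}$. The function
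$$h(x)=\mathbf a^*\mathbf H(\nu+\Delta x)\mathbf b/\sqrt{\gamma'}$$
belongs to $\mathcal F$. Indeed, its measure has atoms at the points $k\Delta$, and first absolute moment at most $\Delta L/\sqrt{\gamma'}\le1$.

By (6) and (7), the mean of $\mathbf a^*\hat{\mathbf S}_{\mathbf u}\mathbf a$ is at least $\gamma'\sum_bw_b|h(b/(N\Delta))|^2-O(1/N)$. Since $\sup\|\mathbf H\|^2\le\Gamma\gamma$, its standard deviation is $O(\gamma\|w\|_2)=o(\gamma)$. Riemann sums converge uniformly on $\mathcal F$, so (1) and (18) give
$$\lambda_1(\hat{\mathbf S}_{\mathbf u})\ge(1-o_P(1))\,\frac\gamma{\gamma_N^*}\sqrt{\frac{J_R}J}\;\sigma\ge(1-o_P(1))\,\theta\sigma .\tag{21}$$

Conditioning on $\mathbf u$ gives $\mathbb E\|\hat{\mathbf S}_{\mathbf{uv}}\|_F^2\le C\sigma^2\gamma=o(\gamma^2)$. The second moment of a nonnegative complex Gaussian quadratic form is at most twice its squared mean. Hence $\mathbb E\|\mathrm{diag}\,\hat{\mathbf S}_{\mathbf u}\|_F^2\le C\mu\gamma=o(\gamma^2)$. Also, $\mathbb E\,\mathrm{tr}\,\hat{\mathbf S}_{\mathbf u}=O(\gamma)$ and $\gamma\le L^2$. Together with (19), this yields
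$$\|\hat{\mathbf C}_{\mathbf y}(\nu)-\mathbf I-\mathbf X-\hat{\mathbf S}_{\mathbf u}\|=o_P(\gamma).\tag{22}$$

**The outlier.** Passing to subsequences, we may assume that $\gamma/\sigma$ either tends to infinity or stays bounded. In the first case, (19), (21) and (22) imply rejection w.h.p.

In the second case, the error in (22) is $o_P(\sigma)$, and we use the usual rank one argument [16]. Choose $\theta'\in(1,\theta)$ and $x$ with $2+\varepsilon<x<\theta'+1/\theta'$. By (21), w.h.p. $\hat{\mathbf S}_{\mathbf u}\succeq\theta'\sigma\,\mathbf e\mathbf e^*$, where $\mathbf e$ is a top unit eigenvector of $\hat{\mathbf S}_{\mathbf u}$. This vector is independent of $\mathbf X$.

The matrix $(B+1)\mathbf D$ is bounded, its first two spectral moments converge to positive limits, and $M/B\to0$. Under these conditions, the eigenvalue distribution of $\mathbf X/\sigma$ converges to the semicircle law on $[-2,2]$ [17, Th. 2.1 and Rem. 2.3]. By (20) and the unitary invariance of $\mathbf X$,
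$$\mathbf e^*(x\mathbf I-\mathbf X/\sigma)^{-1}\mathbf e\ \xrightarrow{\ \mathbb P\ }\ \frac{x-\sqrt{x^2-4}}2>\frac1{\theta'} .$$
Thus $\lambda_1(\mathbf X/\sigma+\theta'\mathbf e\mathbf e^*)>x$ w.h.p. By (22), $T_{R,\varepsilon}$ rejects w.h.p. ∎
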